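\documentclass[11pt]{article}
\usepackage{latexsym,amsmath,amssymb,fullpage}

\newcommand{\nums}{{\mathbb N}}
\newcommand{\two}{{\{0,1\}}}
\newcommand{\strs}{{\two^*}}
\newcommand{\seqs}{{\bf C}}
\newcommand{\prefeq}{\sqsubseteq}
\newcommand{\pref}{\sqsubset}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\ld}{\underline{\rho}}
\newcommand{\ud}{\overline{\rho}}
\newcommand{\hc}{\hat{c}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{myproof}{\noindent{\bf Proof.}}{\hfill $\Box$\bigskip}

\title{Constructive gales cannot always win as often as supergales of the same exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that for a positive computable measure and a computable exponent, if a constructive supergale wins with lower density $\alpha$ on a sequence, then a constructive gale of the same exponent wins with upper density at least $\alpha$. For exponents in $(0,1)$ and uniformly well-balanced measures, including the uniform measure, this is best possible. For each computable $\alpha\in[0,1]$ there is a sequence on which a constructive supergale has lower density $\alpha$ and upper density $1$, while every constructive gale has lower density $0$ and upper density at most $\alpha$. This shows what must be lost when the simulations of Fenner \cite{Fenner} and Hitchcock \cite{Hitchcock} are not allowed to increase the exponent.
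\end{abstract}

\section{Introduction}

Betting strategies give a common language for effective measure and effective dimension. Schnorr \cite{Schnorr} used constructive martingales to characterize Martin-L\"of randomness. Lutz \cite{Lutz} obtained constructive Hausdorff dimension by making the payoffs unfair, to a degree set by an exponent $s$. In both theories there is a choice between gales, which must account for all of their capital, and supergales, which may discard some of it.

For defining randomness ($s=1$) the choice does not matter \cite{Schnorr}. For $s<1$, Hitchcock \cite{Hitchcock} and Fenner \cite{Fenner} showed that a constructive $s$-supergale can be replaced by a constructive $s'$-gale for any computable $s'>s$. Hitchcock treated the uniform measure and asked whether the exponent has to increase. Fenner treated all well-balanced computable measures and asked whether balance is needed. Fenner's proof gives more than his theorem states: his gale is worth at least $i$ at \emph{every} string where the normalized supergale is worth more than $2^i$. So the gale wins at all the times when the supergale does. The same feature of Hitchcock's construction is what makes gales suffice for constructive strong dimension \cite{AHLM}.

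Here we ask how much of this time-by-time simulation is possible when $s'=s$, and we measure the winning times by their density. Theorem~\ref{thm:transfer} says that the supergale's \emph{lower} density can be recovered as the gale's \emph{upper} density. It holds for every positive computable measure and computable $s$, however slowly the supergale's capital grows. Our main example, Theorem~\ref{thm:main}, shows that for $0<s<1$ and uniformly well-balanced measures no better guarantee exists for either density of the gale. In particular, a supergale can win with upper density $1$ on a sequence where every gale exceeds $1$ only on a set of density $0$.

Several earlier papers compare the two kinds of strategy without changing the exponent. Downey, Griffiths and LaForte \cite{DGL} showed that there is no multiplicatively optimal constructive martingale, although there is such a supermartingale. Our examples use the familiar device behind such results, which is to wait for the opponent to commit capital and then go where it has less. Bienvenu, H\"olzl, Porter and Shafer \cite{BHPS} study the measure obtained by trimming a semimeasure, and they build semimeasures from an approximation to Chaitin's $\Omega$. We also time our construction by such an approximation, in the spirit of Ku\v{c}era and Slaman \cite{KS}. On the positive side the closest work is that of Miller and Rute \cite{MR}, who enumerate measures with large potential, that is, gales whose capital has a large sum along a sequence. As far as we know, none of these works addresses the density of the winning times.

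Our main example needs a stronger balance condition than Fenner's. For positive nonatomic computable measures in general we prove a part of it: for computable $s\in(0,1)$, a supergale can tend to infinity while every gale has lower density $0$ (Theorem~\ref{thm:gaps}).

\section{Preliminaries}

Our notation mostly follows \cite{Fenner,Lutz}. The Cantor space is $\seqs$, the empty string is $\lambda$, and $z\res n$ is the prefix of $z$ of length $n$. The relations $\prefeq$ and $\pref$ are ``prefix'' and ``proper prefix,'' and a \emph{prefix set} is a set of pairwise incomparable strings. For $U\subseteq\strs$ we put $U[y]=\{u\in U\mid y\prefeq u\}$, and for a function $F$ on strings we put $F(U)=\sum_{u\in U}F(u)$. A function is \emph{constructive} if it is lower semicomputable.

A \emph{semimeasure} is a function $A\colon\strs\to[0,\infty)$ with $A(w)\geq A(w0)+A(w1)$ for all $w$. It satisfies $A(U[y])\leq A(y)$ for every prefix set $U$. It is a \emph{measure} if equality always holds in the definition, and a \emph{probability measure} if also $A(\lambda)=1$. To \emph{add mass $a$ at $w$} is to add the measure that has value $a$ on the prefixes of $w000\cdots$ and value $0$ elsewhere.

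Throughout, $\nu$ is a computable probability measure that is \emph{positive}, meaning that $\nu(w)>0$ for all $w$, and $s\geq0$ is a computable real. We call $\nu$ \emph{nonatomic} if $\max_{|w|=n}\nu(w)\to0$. We abbreviate
\[ c(w)=\nu(w)^s. \]
A function $d$ is a \emph{$\nu$-$s$-supergale} if the product $dc$ is a semimeasure, and a \emph{$\nu$-$s$-gale} if $dc$ is a measure. Since $c$ is positive and computable, $d$ is constructive exactly when $dc$ is. We drop $\nu$ from these names when it is the uniform measure. We say that $d$ \emph{succeeds} on $z$ if $d(z\res n)$ is unbounded, and \emph{succeeds strongly} if $d(z\res n)\to\infty$ \cite{AHLM}.

The lower and upper densities of $N\subseteq\nums$ are the lower and upper limits of $|N\cap[0,n)|/n$.

\begin{definition}
For a $\nu$-$s$-supergale $d$, a sequence $z$ and $t>0$, let $N_t(d,z)=\{n\mid d(z\res n)>t\}$. The \emph{lower} and \emph{upper densities with which $d$ wins on $z$} are
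\[ \ld(d,z)=\inf_{t>0}\,(\mbox{lower density of }N_t(d,z)),\qquad
   \ud(d,z)=\inf_{t>0}\,(\mbox{upper density of }N_t(d,z)). \]
\end{definition}

Strong success implies $\ld(d,z)=1$, and $\ud(d,z)>0$ implies success. We use two classical facts, both of which can also be found in \cite{DH}.

\begin{theorem}[Levin \cite{ZL}]\label{thm:levin}
There is a constructive semimeasure $M$ with $M(\lambda)\leq1$ such that every constructive semimeasure is bounded by a constant multiple of $M$.
\end{theorem}

\begin{theorem}[Chaitin \cite{Chaitin}]\label{thm:omega}
There is a lower semicomputable real $\Omega\in(0,1)$ that is Martin-L\"of random. That is, if $O_0,O_1,\ldots$ are uniformly effectively open sets of reals and $O_j$ has Lebesgue measure at most $2^{-j}$, then $\Omega\notin\bigcap_jO_j$. In particular, $\Omega$ is not computable.
\end{theorem}

\section{Main Results}

We first prove what a gale can always achieve. We then give a general way of hiding a strategy from all constructive gales, and use it to build the examples.

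\subsection{From lower density to upper density}

\begin{lemma}\label{lem:stop}
From a constructive semimeasure $A$ and a c.e.\ set $K\subseteq\strs$ one can uniformly obtain a constructive measure $\kappa$ with $\kappa(\lambda)\leq A(\lambda)$ and the following property. If $y$ has no proper prefix in $K$, and $S\subseteq K$ is a prefix set, then $\kappa(y)\geq A(S[y])$.
\end{lemma}

\begin{myproof}
Let $A_t$ be rational approximations increasing to $A$, and let $K_t$ be finite sets increasing to $K$. Start with $\kappa=0$. At stage $t$, for each minimal element $w$ of $K_t$ with $\kappa(w)<A_t(w)$, add mass $A_t(w)-\kappa(w)$ at $w$.

After each stage, all the mass lies on the cylinders of the current minimal elements, and each such element $w$ has $\kappa(w)\leq A(w)$. Indeed, when $w$ first becomes minimal, its mass is that of the previous minimal elements extending it, and this is at most $A(w)$ by induction. Later additions at $w$ respect the bound. Hence $\kappa(\lambda)\leq A(\lambda)$, and in the limit $\kappa(w)=A(w)$ for every minimal element $w$ of $K$.

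Let $K'$ be the set of these minimal elements. For $y$ and $S$ as in the statement, every element of $S[y]$ extends an element of $K'[y]$. So $\kappa(y)\geq A(K'[y])\geq A(S[y])$.
\end{myproof}

\noindent{\bf Remark.} Take $A=dc$, and let $\kappa_i$ be the measure obtained from $K=\{w\mid d(w)>4^i\}$. Then $\sum_i2^{-i}\kappa_i/c$ is a constructive $\nu$-$s$-gale that succeeds wherever $d$ does. So success alone cannot separate the two kinds of strategy in our setting. However, this argument guarantees only one winning time for each $i$.

\begin{theorem}\label{thm:transfer}
Let $\nu$ be a positive computable probability measure, and let $s\geq0$ be computable. For every constructive $\nu$-$s$-supergale $d$ there is a constructive $\nu$-$s$-gale $d'$ such that
\[ \ud(d',z)\geq\ld(d,z)\quad\mbox{for all $z\in\seqs$.} \]
\end{theorem}

\begin{myproof}
Scaling does not change $\ld(d,z)$, so assume $d(\lambda)\leq1$, and put $A=dc$. Fix a computable function $\hc$ with exact rational values such that $c\leq\hc\leq2c$. For an integer $m\geq2$ let
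\[ E=\{w\mid d(w)>2m^8\}. \]
Then $A(w)\geq m^8\hc(w)$ for $w\in E$, and so $\hc(E\cap\two^n)\leq1$ for all $n$. Uniformly in $m$ and in $\beta\in\{0,\frac1m,\ldots,\frac{m-1}m\}$, we will build a constructive $\nu$-$s$-gale $d_{m,\beta}$ with $d_{m,\beta}(\lambda)\leq4$ and the following property.
\begin{quote}
$(*)$ If $\{j\mid z\res j\in E\}$ has lower density greater than $\beta$, then for some $n\geq m$ there are at least $(\beta-3/m)n$ numbers $j<n$ with $d_{m,\beta}(z\res j)>m^4$.
\end{quote}

Say that a finite set $S$ of strings \emph{supports} $y$ if $m^4\hc(S[y])>\hc(y)$. Call $S$ \emph{self-supporting} if it is a nonempty subset of $E\cap\two^n$ for some $n\geq m$, and it supports at least $(\beta-3/m)n$ proper prefixes of each of its elements. Let $K$ be the union of all self-supporting sets.

Enumerate $E$ without repetitions. When $v$ appears, put it into a set $T$ unless it belongs to a self-supporting set made of strings enumerated so far, $v$ included. This test is decidable. Thus $K$ and $T$ are c.e.\ and $E=K\cup T$. Moreover, $T$ has no self-supporting subset, because the last element of such a subset to appear would have been kept out of $T$. We bet on $K$ and on $T$ separately.

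\medskip
\emph{Sequences with a prefix in $K$.} Let $\kappa$ be given by Lemma~\ref{lem:stop} for $A$ and $K$. Let $v$ be the shortest prefix of $z$ in $K$, and let $S$ be a self-supporting set containing $v$. For each $y\pref v$ that $S$ supports,
\[ \kappa(y)\geq A(S[y])\geq m^8\hc(S[y])>m^4c(y). \]
So the gale $\kappa/c$ satisfies the conclusion of $(*)$ with $n=|v|$.

\medskip
\emph{Sequences with no prefix in $K$.} For $r\geq1$, let $T_r$ consist of those $v\in T$ with $|v|\geq r$ such that, for every $n$ with $r\leq n\leq|v|$, at least $\beta n$ proper prefixes of $v\res n$ are in $T$. These sets are uniformly c.e. If $y\in T$ has length at least $r$ and is a prefix of an element of $T_r$, then $y\in T_r$. Fix $r$ and put $\gamma(n)=\hc(T_r\cap\two^n)$. We claim that
\begin{equation}\label{eqn:decay}
\gamma(n)\leq(mr/n)^3\quad\mbox{for all $n\geq1$.}
\end{equation}

This is clear for $n\leq mr$, since $\gamma(n)\leq1$. For $n>mr$, start with $S=T_r\cap\two^n$ and delete its elements one at a time as follows. As long as $S$ is nonempty it fails to be self-supporting, so some $v\in S$ has fewer than $(\beta-3/m)n$ proper prefixes supported by $S$. But $v$ has at least $\beta n$ proper prefixes in $T$, and at most $\lceil n/m\rceil\leq2n/m$ of them are shorter than $n/m$. Hence $v$ has at least $n/m$ proper prefixes $y\in T_r$ with $|y|\geq n/m$ that $S$ does not support. Charge $\hc(v)$ to each of these, and delete $v$ from $S$.

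When $y$ is first charged we have $\hc(S[y])\leq m^{-4}\hc(y)$, and all charges to $y$ come from distinct members of that set $S[y]$. So $y$ is charged at most $m^{-4}\hc(y)$ in total. Adding up the charges gives
\[ \frac nm\,\gamma(n)\leq m^{-4}\sum_{n/m\leq j<n}\gamma(j). \]
By induction each term of the sum is at most $(m^2r/n)^3$, and there are at most $n$ terms. This proves (\ref{eqn:decay}).

Now form a constructive measure $\kappa'$ by adding mass $|v|\hc(v)/(m^3r^5)$ at $v$, for every $r\geq1$ and $v\in T_r$. By (\ref{eqn:decay}),
\[ \kappa'(\lambda)\leq\sum_{r\geq1}\sum_{n\geq1}r^{-2}n^{-2}<3. \]
Suppose that $z$ satisfies the hypothesis of $(*)$ and has no prefix in $K$. Its prefixes in $E$ all lie in $T$, so for some $r$ those of length at least $r$ all lie in $T_r$. At such a prefix $v$ we have $\kappa'(v)/c(v)\geq|v|/(m^3r^5)$, which exceeds $m^4$ once $v$ is long enough. So $\kappa'/c$ satisfies the conclusion of $(*)$ for all large $n$.

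\medskip
Thus $d_{m,\beta}=(\kappa+\kappa')/c$ has property $(*)$. Put
\[ d'=\sum_{m\geq2}\sum_\beta m^{-3}d_{m,\beta}. \]
Since $d'(\lambda)\leq\sum_m4m^{-2}<\infty$, this is a constructive $\nu$-$s$-gale. Suppose $\alpha=\ld(d,z)>0$. For each $m$, apply $(*)$ to the $\beta$ with $\alpha-1/m\leq\beta<\alpha$. We get an $n\geq m$ such that $d'(z\res j)>m$ for at least $(\alpha-4/m)n$ numbers $j<n$. Letting $m\to\infty$ gives $\ud(d',z)\geq\alpha$.
\end{myproof}

\subsection{Hiding a strategy from constructive gales}

A plan, defined next, is a computable way of distributing mass that leaves a binary choice open at the end of each block. We will make these choices late enough that a constructive gale cannot profit from the whole plan.

\begin{definition}
A \emph{block} with root $u$ is a nonempty finite prefix set $V$ of extensions of $u$, in which each $v\in V$ is given a \emph{mass} $a(v)>0$, a \emph{rank} in $\nums$, and two incomparable extensions $v^0,v^1$. The mass of the block is $a(V)$. We write $V[y,i]$ for the set of elements of $V[y]$ of rank at least $i$.

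A \emph{plan} is a family of blocks of the following form. Generation $0$ is a single block, with root $\lambda$ and mass $1$. For each element $v$ of a block of generation $k$ and each $b\in\two$, generation $k+1$ has one block, with root $v^b$ and mass $a(v)$. Each block must be computable from its root, the masses being given as computable reals.
\end{definition}

A \emph{run} of a plan is a sequence of blocks $V_k$ of generation $k$, with roots $u_k$, and of elements $v_k\in V_k$, such that $u_{k+1}\in\{v_k^0,v_k^1\}$. The $u_k$ converge to a sequence $z$. For $u_k\prefeq y\prefeq v_k$ put
\[ \pi(y)=a(V_k[y]),\qquad \pi^+(y)=a(V_k[y,\mathrm{rank}(v_k)]), \]
and for $v_k\pref y\pref u_{k+1}$ put $\pi(y)=a(v_k)$. Thus $\pi(y)$ is all the mass that the plan sends through $y$, and $\pi^+(y)$ is the part whose rank is at least that of $v_k$. The next lemma gives $\pi$ to a supergale and confines gales to a multiple of $\pi^+$.

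\begin{lemma}\label{lem:hide}
Let $J_k\in\nums$ and rational $\epsilon_k\in(0,1)$ be computable sequences with $\sum_k\epsilon_k=\infty$. Suppose that in each block of generation $k$ of a plan, all ranks are at most $J_k$, and the elements of rank $J_k$ carry at least a fraction $\epsilon_k$ of the mass. Then there is a run, with limit $z$, such that
\begin{enumerate}
\item $v_k$ has rank $J_k$ for infinitely many $k$;
\item some constructive $\nu$-$s$-supergale $d$ has $d(y)\geq\pi(y)/c(y)$ for all $y\pref z$;
\item for every constructive $\nu$-$s$-gale $d'$ there is a constant $D$ such that
\[ d'(y)\leq D\,(J_k+1)\,\pi^+(y)/c(y)\quad\mbox{whenever $u_k\prefeq y\prefeq v_k$.} \]
\end{enumerate}
\end{lemma}

\begin{myproof}
Let $M$ and $\Omega$ be as in Theorems~\ref{thm:levin} and~\ref{thm:omega}, and let $M_t$ be nonnegative rational approximations increasing to $M$. We \emph{open} some of the blocks in stages, giving each a real interval whose length is its mass. The block of generation $0$ is opened first, with the interval $(0,1)$.

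When a block $V$ is opened, cut its interval into consecutive open intervals $I(v)$ of length $a(v)$, for $v\in V$, with \emph{higher ranks to the left}. For each $v\in V$, wait for a stage $t$ at which the left endpoint of $I(v)$ is seen to be less than $\Omega$. If this happens, \emph{settle} $v$: name its two extensions $v^{\rm in}$ and $v^{\rm out}$ so that
\[ M_t(v^{\rm in})\leq M_t(v^{\rm out}), \]
and open the block with root $v^{\rm in}$, giving it the interval $I(v)$.

Let $\cal V$ be the c.e.\ set of elements of opened blocks. Comparable elements of $\cal V$ have nested intervals, and incomparable ones have disjoint intervals. All endpoints are computable, so none is $\Omega$. Hence there is a unique run through opened blocks with $\Omega\in I(v_k)$ for all $k$. This is the run we take.

\medskip
\emph{Part 1.} Fix $j$. For $k\geq j$, consider the elements of $\cal V$ of generation $k$ whose line of descent avoids the top rank in all of the generations $j,\ldots,k$. The union of their intervals is effectively open, uniformly in $k$, and has measure at most $\prod_{l=j}^k(1-\epsilon_l)$. These bounds are computable and tend to $0$, so $\Omega$ misses one of the unions. Thus $v_k$ has rank $J_k$ for some $k\geq j$.

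\medskip
\emph{Part 2.} Let $A(y)$ be the Lebesgue measure of $\bigcup_{v\in{\cal V}[y]}I(v)$. This is a constructive semimeasure, and $A(y)\geq\pi(y)$ for $y\pref z$. Take $d=A/c$.

\medskip
\emph{Part 3.} For $v\in\cal V$ define
\[ \begin{array}{lll}
P(v)=M(v^{\rm in}), & W(v)=M(v^{\rm out}) & \mbox{if $v$ is ever settled,}\\[2pt]
P(v)=0, & W(v)=\max\{M(v^0),M(v^1)\} & \mbox{otherwise.}
\end{array} \]
Both functions are lower semicomputable on $\cal V$: at stage $t$, use $M_t$ and the current status of $v$. The approximation to $W(v)$ does not drop when $v$ is settled, because $v^{\rm out}$ attains the maximum at that stage. In either case,
\begin{equation}\label{eqn:split}
M(v^0)+M(v^1)\leq P(v)+2W(v).
\end{equation}

For an opened block $V$ with root $u$, let $R_V$ be the finite set of minimal extensions of $u$ that are incomparable with every $v^b$ ($v\in V$, $b\in\two$). The cylinders of these strings and of the $v^b$ partition the cylinder of $u$. For $u\prefeq y$ put
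\[ X_V(y)=M(R_V[y])+2W(V[y]), \]
and write $X_V$ for $X_V(u)$. The sets $R_V$, the strings $v^{\rm out}$ for settled $v$, and the strings $v^0,v^1$ for never settled $v\in\cal V$ together form a prefix set, since no opened block has a root extending any of them. Therefore
\begin{equation}\label{eqn:waste}
\sum_{V\ \rm opened}X_V\leq2.
\end{equation}
Also $P(U)\leq M(U)\leq1$ for every prefix set $U\subseteq\cal V$.

Let $L$ be a positive integer. Suppose that $V$ is an opened block of generation $k$, that $y$ extends its root, and that $0\leq i\leq J_k$. Call $(V,y,i)$ \emph{$L$-bad} if
\begin{equation}\label{eqn:bad}
P(V[y,i])+X_V(y)>L\,(J_k+1)\,a(V[y,i]).
\end{equation}
Let $G_L$ be the union of the sets $V[y,i]$ over all $L$-bad triples. It is c.e., uniformly in $L$. For fixed $V$ and $i$, sum (\ref{eqn:bad}) over the minimal $y$ for which the triple is bad. These $y$ are incomparable, so the elements put into $G_L$ by this $V$ and $i$ have total mass at most $(P(V\cap G_L)+X_V)/(L(J_k+1))$. Summing over $i$,
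\[ a(V\cap G_L)\leq\frac{P(V\cap G_L)+X_V}L. \]
Now sum over the opened blocks whose roots have no prefix in $G_L$ from an earlier generation. The sets $V\cap G_L$ for these blocks make up exactly the minimal elements of $G_L$, which form a prefix set. With (\ref{eqn:waste}), this shows that $\bigcup_{v\in G_L}I(v)$ has measure at most $3/L$. As $\Omega$ is random, we can fix $L$ so that no $v_k$ is in $G_L$.

Let $d'$ be a constructive $\nu$-$s$-gale, and choose $D_0$ with $d'c\leq D_0M$. Let $u_k\prefeq y\prefeq v_k$, let $V=V_k$, and let $i$ be the rank of $v_k$. The triple $(V,y,i)$ is not $L$-bad, since $v_k\in V[y,i]$. Elements of $V$ of rank less than $i$ have their intervals to the right of $\Omega$, so they are never settled, and $P$ vanishes on them. Because $d'c$ is a \emph{measure}, its value at $y$ is the sum of its values on $R_V[y]$ and on the strings $v^b$ with $v\in V[y]$. So (\ref{eqn:split}) gives
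\[ d'(y)c(y)\leq D_0\bigl(P(V[y,i])+X_V(y)\bigr)\leq D_0L\,(J_k+1)\,\pi^+(y). \]
Take $D=D_0L$.
\end{myproof}

To build blocks, we pass mass down the tree while keeping the \emph{capital}, that is, the mass at $w$ divided by $c(w)$, near a chosen level. Let $0<s<1$. Suppose that $w$ has computable capital $e>0$, let $\tau>0$ be computable, and put $p_b=\nu(wb)/\nu(w)$. One step of \emph{steering toward $\tau$} uses whichever of the following two conditions is verified first.
\begin{itemize}
\item If $e<3\tau$, find $b$ with $p_b>1/3$ and give all the mass to $wb$. Its capital is $ep_b^{-s}$.
\item If $e>2\tau$, give each $wb$ the capital $e_b=\tau+\bigl(e-\tau(p_0^s+p_1^s)\bigr)p_b^{1-s}$.
\end{itemize}
Both moves conserve mass; for the second, note that $p_0^se_0+p_1^se_1=e$. A string is \emph{reached} if it receives positive mass.

\begin{lemma}\label{lem:steer}
Suppose that $y$ is reached by repeated steering toward $\tau$ from a string $w$ with capital $e$. Let $e'$ be the capital of $y$, and let $x=\nu(y)/\nu(w)$. Then $\min\{e,\tau\}\leq e'\leq\max\{e,9\tau\}$. If $ex^{1-s}\leq\tau\leq ex^{-s}$, then $\tau\leq e'\leq10\tau$.
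\end{lemma}

\begin{myproof}
The first move multiplies the capital by $p_b^{-s}\geq1$ and leaves it below $9\tau$. Since $1\leq p_0^s+p_1^s\leq2$, the second move leaves the capital above $\tau$ and multiplies its excess over $\tau$ by at most $p_b^{1-s}\leq1$. Induction on $|y|$ gives the first assertion, and also $\min\{\tau,ex^{-s}\}\leq e'\leq9\tau+ex^{1-s}$, which implies the second.
\end{myproof}

We will also use the following observation. If each member of a finite set has less than a fraction $\delta/2$ of the total mass, where $0<\delta\leq1$ is rational, then some subset has a fraction strictly between $\delta/2$ and $\delta$. (Add members until $\delta/2$ is exceeded.) Such a subset can be found by search, and we call it a \emph{$\delta$-portion}.

\subsection{The examples}

\begin{definition}
A positive computable probability measure $\nu$ is \emph{uniformly well-balanced} if there are $C>0$ and $0<\theta<1$ such that $\nu(wx)\leq C\theta^{|x|}\nu(w)$ for all strings $w$ and $x$.
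\end{definition}

The case $w=\lambda$ is Fenner's definition of a well-balanced measure \cite{Fenner}. The uniform version holds whenever the conditional probabilities $\nu(wb)/\nu(w)$ are bounded away from $0$, and so for every coin with computable bias in $(0,1)$. For these measures Theorem~\ref{thm:transfer} is optimal.

\begin{theorem}\label{thm:main}
Let $\nu$ be uniformly well-balanced, and let $s\in(0,1)$ and $\alpha\in[0,1]$ be computable. There are a sequence $z$ and a constructive $\nu$-$s$-supergale $d$ with
\[ \ld(d,z)=\alpha\quad\mbox{and}\quad\ud(d,z)=1, \]
such that for every constructive $\nu$-$s$-gale $d'$, the set $\{n\mid d'(z\res n)>1\}$ has lower density $0$ and upper density at most $\alpha$.
\end{theorem}

\begin{myproof}
Most of the mass will follow a schedule on which the capital is high for a fraction $\alpha$ of the time. In each block, a quickly shrinking part of the mass keeps its capital high throughout, and the rank records how long it has done so.

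\medskip
\emph{Parameters.} Fix $\ell\geq1$ with $C\theta^\ell\leq1/2$, and put $Q=10\cdot2^{\ell+1}$. Each extension of a string $v$ by $\ell$ bits has at most half the measure of $v$, so at least two of them have measure greater than $2^{-\ell-1}\nu(v)$. Find two such extensions and use them as $v^0,v^1$. Passing all the mass from $v$ to $v^b$ multiplies the capital by a factor between $1$ and $2^{\ell+1}$.

Let $q_k$ be the largest integer $q\geq2$ with $(2q^4)^{q^2}\leq k+2^{20}$. This sequence is nondecreasing and unbounded. Put $J_k=q_k^2$, and define
\[ n_0=0,\qquad h_k=H+\lceil n_k/q_k\rceil,\qquad n_{k+1}=n_k+J_kh_k+\ell, \]
where $H\geq1$ is an integer to be fixed in a moment. Whatever $H$ is, $n_{k+1}\geq(q_k+1)n_k$, and $n_k\geq3^{k-1}$ for $k\geq1$. Let $\sigma_k$ be the least positive integer with
\begin{equation}\label{eqn:sigma}
(C\theta^{\sigma_k})^{\min\{s,1-s\}}<\frac1{Qq_k^8}.
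\end{equation}
Then $\sigma_k=O(\log q_k)$ and $q_k=O(k)$, so we can fix $H$ with $h_k\geq2\sigma_k$ for all $k$. We have
\begin{equation}\label{eqn:scales}
\sigma_k=o(h_k),\qquad h_k=o(n_k),\qquad n_k=o(n_{k+1}).
\end{equation}
Finally, compute integers $g_k\in[0,h_k]$ with $|g_k-\alpha h_k|\leq1$.

\medskip
\emph{The plan.} A block of generation $k$ has a root of length $n_k$ and is built in $J_k$ \emph{segments} of $h_k$ steps each. Write $q=q_k$. The root is declared \emph{active}. From a string $w$ reached at the start of a segment we proceed as follows.
\begin{itemize}
\item If $w$ is active, steer toward $q$ for $h_k$ steps. Among the strings reached from $w$ at the end of the segment, declare a $q^{-4}$-portion active.
\item If $w$ is not active, steer toward $q$ for $g_k$ steps and then toward $q^{-3}$ for $h_k-g_k$ steps. None of the resulting strings is active.
\end{itemize}
The block consists of the strings reached at the end of segment $J_k$. The rank of such a string is the number of $i\in\{1,\ldots,J_k\}$ for which its prefix at the end of segment $i$ is active. These $i$ form an initial part of $\{1,\ldots,J_k\}$.

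We check by induction on $k$ that the portions exist and that all capitals in generation $k$ lie in $[q^{-3},Qq]$. The capital at $\lambda$ is $1$. If the capital at a root is in this range, it stays there throughout the block by Lemma~\ref{lem:steer}. Each segment has one or two \emph{phases} with a constant target $\tau$. By (\ref{eqn:sigma}), uniform balance, and Lemma~\ref{lem:steer},
\begin{equation}\label{eqn:settled}
\mbox{after $\sigma_k$ or more steps of a phase, the capital is in $[\tau,10\tau]$.}
\end{equation}
A string $y$ reached at the end of a segment from an active $w$ therefore has at most the fraction
\[ \frac{10q}{q^{-3}}\left(\frac{\nu(y)}{\nu(w)}\right)^s<\frac{10q^4}{Qq^8}<\frac1{2q^4} \]
of the mass of $w$. So the portions exist. Every segment has a phase of at least $\sigma_k$ steps, so the capital at the end of the block is at most $10q$. The capital at the next root is then in $[q^{-3},Qq]\subseteq[q_{k+1}^{-3},Qq_{k+1}]$, which completes the induction.

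The elements of rank $J_k$ carry at least a fraction $(2q^4)^{-J_k}\geq1/(k+2^{20})$ of the mass of their block. So Lemma~\ref{lem:hide} applies, and we take its run, its sequence $z$ and its supergale $d$. Since steering conserves mass, $\pi(y)/c(y)$ is the capital of $y$.

\medskip
\emph{The supergale.} The \emph{times} of segment $i$ of generation $k$ are the integers in $[n_k+(i-1)h_k,\,n_k+ih_k)$. Call a time \emph{early} if it is among the first $g_k$ times of its segment. Call it \emph{transient} if it is among the first $\sigma_k$ times of a phase along $z$, or is one of the $\ell$ times between two blocks. By (\ref{eqn:scales}), the early times have density $\alpha$ and the transient times have density $0$.

By (\ref{eqn:settled}), $d(z\res n)\geq q_k$ at every early, nontransient time $n$ of generation $k$. Hence $\ld(d,z)\geq\alpha$. If $v_k$ has rank $J_k$, the same bound holds at all nontransient times in $[n_k,n_{k+1})$. This happens for infinitely many $k$, so $\ud(d,z)=1$.

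\medskip
\emph{The gales.} Let $d'$ be a constructive $\nu$-$s$-gale, with constant $D$ from Lemma~\ref{lem:hide}. Let $v_k$ have rank $i$, and let $y=z\res n$ for a time $n$ of generation $k$.

Suppose that $n$ is in one of the segments $1,\ldots,i-1$. Each extension of $y$ reached at the start of segment $i$ sends at most a fraction $q^{-4}$ of its mass to elements of rank at least $i$. So $\pi^+(y)\leq q^{-4}\pi(y)$, and
\[ d'(y)\leq D(q^2+1)\,Qq^{-3}. \]
Suppose instead that $n$ is in one of the segments $i+2,\ldots,J_k$ and is neither early nor transient. Along $z$ these segments start at inactive strings, so (\ref{eqn:settled}) and $\pi^+\leq\pi$ give
\[ d'(y)\leq D(q^2+1)\,10q^{-3}. \]
Both bounds tend to $0$ as $k\to\infty$.

So for large $k$, each $n\in[n_k,n_{k+1})$ with $d'(z\res n)>1$ is early, or transient, or in segment $i$ or $i+1$. The times of the last kind have density $0$, because $\sum_{j\leq k}2h_j=o(n_k)$ by (\ref{eqn:scales}). Hence $\{n\mid d'(z\res n)>1\}$ has upper density at most $\alpha$. When $k$ is large and $v_k$ has rank $J_k$, this set has at most $n_k+h_k+\ell=o(n_{k+1})$ elements below $n_{k+1}$. So its lower density is $0$.

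In particular, every constructive $\nu$-$s$-gale has $\ud(d',z)\leq\alpha$. Theorem~\ref{thm:transfer} now gives $\ld(d,z)\leq\alpha$, so equality holds.
\end{myproof}

The loss of lower density needs no balance condition. It occurs even when the supergale succeeds strongly, and the gaps between winning times can outgrow any prescribed computable function.

\begin{theorem}\label{thm:gaps}
Let $\nu$ be a positive nonatomic computable probability measure, let $s\in(0,1)$ be computable, and let $f\colon\nums\to\nums$ be computable with $f(n)\geq n$. There are a sequence $z$, a constructive $\nu$-$s$-supergale that succeeds strongly on $z$, and an infinite set $N\subseteq\nums$, such that every constructive $\nu$-$s$-gale $d'$ satisfies
\[ \lim_{n\to\infty,\ n\in N}\ \max_{n\leq j\leq f(n)}d'(z\res j)=0. \]
\end{theorem}

\begin{myproof}
In generation $k$ we always steer toward $\tau_k=\sqrt{k+1}$. Given a root $u$ with capital $e$, search for $n>|u|$ such that $ex^{1-s}<\tau_k<ex^{-s}$ for every ratio $x=\nu(y)/\nu(u)$ with $u\pref y$ and $|y|=n$. The search ends because $\nu$ is nonatomic. By Lemma~\ref{lem:steer}, every string of length at least $n$ that is reached has capital in $[\tau_k,10\tau_k]$. The masses of these strings therefore tend to $0$ uniformly as their length grows.

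So we can find $n'>f(n)$ such that each string reached at length $n'$ has less than a fraction $1/(2k+2)$ of the mass of its prefix of length $f(n)$. These strings form the block $V$. For each $w$ reached at length $f(n)$, give rank $1$ to a $\frac1{k+1}$-portion of $V[w]$ and rank $0$ to the rest. Put $v^b=vb$.

Apply Lemma~\ref{lem:hide} with $J_k=1$ and $\epsilon_k=1/(2k+2)$. Passing all the mass from $v$ to $vb$ does not decrease the capital, so the capital is at least $\tau_k$ throughout generation $k+1$. Thus the supergale succeeds strongly on $z$.

Let $N$ consist of the numbers $n$ chosen for those blocks $V_k$ in which $v_k$ has rank $1$. This set is infinite. For such $k$ and $n$, and for $y\pref z$ with $n\leq|y|\leq f(n)$, we have $\pi^+(y)\leq\pi(y)/(k+1)$. Hence $d'(y)\leq20D/\sqrt{k+1}$, which tends to $0$.
\end{myproof}

Taking $f(n)=n^2$ in Theorem~\ref{thm:gaps} gives the first corollary below. The second combines Theorem~\ref{thm:main} for $\alpha=0$ with Theorem~\ref{thm:transfer}.

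\begin{corollary}
Let $\nu$ be a positive nonatomic computable probability measure, and let $s\in(0,1)$ be computable. There is a sequence on which some constructive $\nu$-$s$-supergale succeeds strongly, but no constructive $\nu$-$s$-gale succeeds strongly or even wins with positive lower density.
\end{corollary}

\begin{corollary}
Let $s\in(0,1)$ be computable. There is a sequence on which some constructive $s$-supergale wins with upper density $1$, while every constructive $s$-gale exceeds $1$ only on a set of times of density $0$. No such sequence exists if ``upper density $1$'' is replaced by ``positive lower density.''
\end{corollary}

\section{Further Research}

The proof of Theorem~\ref{thm:main} uses uniform balance to move the capital to a new level in a negligible number of steps. A measure that is only well-balanced can be almost deterministic on infinitely many intervals $[n,2n]$, and our steering stalls there. What upper density can a gale guarantee for such a measure, given both densities of the supergale?

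Theorem~\ref{thm:transfer} relies on the polynomial decay in (\ref{eqn:decay}), which comes from comparing length $n$ with lengths down to $n/m$. For logarithmic density the comparison would range over much longer intervals, and the decay would be slower. For which computable methods of averaging does the theorem hold?

\end{document}
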